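# A Midpoint Inequality for the $q$-th-Powered $\ell_p$-Norm Weiszfeld Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weiszfeld update for the $q$-th-powered $\ell_p$-norm Weber location problem, with $1\le q\le p<2$, is undefined on a union of hyperplanes. Lai, Wu, Fang, Chen and Li recently supplied a descent step on these hyperplanes and stated a convergence theorem for the resulting algorithm. Their argument extends the update to the singular set, counts the possible cluster points, and then separates them. We give a short, self-contained proof of the whole theorem without these three steps. One application of the Cauchy–Schwarz inequality bounds from below the cost at the midpoint between a cluster point and the next iterate. Strict convexity then forces convergence. The proof also avoids three steps of the original analysis that fail as written.

## 1 Introduction

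The Weber location problem is a basic model in facility location and robust averaging. Given distinct, non-collinear data points $x_1,\dots,x_m\in\mathbb R^d$ and weights $\xi_i>0$, its $q$-th-powered $\ell_p$-norm version asks for

$$
x_*\in\operatorname*{arg\,min}_{y\in\mathbb R^d}C(y),\qquad C(y):=\sum_{i=1}^m\xi_i\|y-x_i\|_p^q. \tag{1}
$$

We assume $1\le q\le p<2$ throughout, so $C$ is continuous and convex. We write $y^{(t)}$ for the $t$-th coordinate of $y$ and $y_{(k)}$ for the $k$-th iterate.

### 1.1 Singularities of the Weiszfeld Update

The Weiszfeld update $T$ replaces each coordinate by a weighted mean of the data:

$$
T(y)^{(t)}:=\frac{\sum_i w_{it}(y)\,x_i^{(t)}}{\sum_i w_{it}(y)},\qquad
w_{it}(y):=q\,\xi_i\,\|y-x_i\|_p^{q-p}\,|y^{(t)}-x_i^{(t)}|^{p-2}. \tag{2}
$$

It is defined and continuous outside the closed *singular set*

$$
\mathcal S_p:=\{y\in\mathbb R^d:\ y^{(t)}=x_i^{(t)}\text{ for some }i,t\}.
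$$

The algorithm $q$P$p$NWAWS of Lai et al. (2025) applies $T$ outside $\mathcal S_p$ and performs a line search on $\mathcal S_p$. Their main result, Theorem 11 of that paper, is restated below as Theorem 6.

### 1.2 Singular Cluster Points

Even if no iterate is singular, the iterates may accumulate on $\mathcal S_p$, where the weights blow up. The usual approach then has three tasks:

1. Control $T$ near $\mathcal S_p$ well enough to describe the possible cluster points.
2. Show that only finitely many points fit this description.
3. Show that the sequence cannot keep moving between them.

We use a different observation. Fix any point $z$, singular or not. For nonsingular $y$ near $z$, the weight $w_{it}(y)$ can blow up only if $x_i^{(t)}=z^{(t)}$. In that case $w_{it}(y)(y^{(t)}-z^{(t)})^2$ is one of the nonnegative terms that add up to $qC(y)$. The *weighted* distance from $y$ to $z$ therefore stays bounded, and this is enough for convergence.

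**This paper makes three contributions.**

1. We turn the observation into a midpoint inequality (Lemma 5), valid near every point of $\mathbb R^d$.
2. We deduce both assertions about convergence of the iterates by a single argument, which neither classifies nor counts cluster points.
3. We prove the required descent properties and stopping tests directly, so no lemma of Lai et al. is assumed.

## 2 Related Works

We recall the closest convergence arguments and identify the ingredients taken from them.

### 2.1 Fixed-Point Arguments

Kuhn (1973) analyzes the Euclidean Weiszfeld algorithm. Morris (1981) treats powers of $\ell_p$ distances after smoothing the cost. The closest classical result is that of Brimberg and Love (1993), who extend Kuhn's work to $q=1$ and $1\le p\le2$ when no iterate is singular. In that setting they also obtain optimality of the limit. The theorem considered here asserts optimality only for a nonsingular limit.

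The general fixed-point scheme rests on results of Meyer (1976) and Ostrowski (1966); see Chi and Lange (2014, Section 6). For a continuous strict descent map with compact sublevel sets, cluster points are fixed points and the steps tend to zero. The cluster set is then connected, so it is a single point if there are finitely many fixed points.

For (2), one can replace continuity on $\mathcal S_p$ by a sufficient-decrease estimate and a uniform lower bound on the weights. **Even this shortened scheme must prove stationarity in the nonsingular coordinates, count the stationary points on all intersections of singular hyperplanes, and use connectedness.** Lemma 5 replaces these steps and needs no lower bound on the weights.

### 2.2 Majorization and Local Norms

Quadratic majorization is a standard source of descent for Weiszfeld methods (Chi and Lange 2014; Beck and Sabach 2015), and Theorem 1 is an instance of it. In the Euclidean case, Beck and Sabach use it to obtain Fejér monotonicity of the iterates. **For $p<2$ the corresponding estimate holds in a norm whose shape changes at every step, so their argument does not transfer directly.**

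Measuring displacements in an iterate-dependent norm is familiar from affine scaling (Dikin 1967). Examining the times at which a sequence leaves a small ball is also a standard device (Ostrowski 1966; Moré and Sorensen 1983), and Lai et al. use it too. To our knowledge, the midpoint inequality and its use for this problem are new.

### 2.3 The De-singularity Subgradient Method

Lai et al. (2024) develop de-singularity subgradients for $p=2$, and Lai et al. (2025) treat $p<2$. The algorithm, its stopping tests and the statement of Theorem 6 are due to the latter paper. Its convergence proof follows the three tasks of Section 1.2 through its Lemmas 8 and 10. **Lemma 8, the proof of Lemma 10, and the descent direction for $p=1$ need correction**, as Section 4 shows.

## 3 Convergence of the Weiszfeld Algorithm without Singularity

The analysis has three steps:

1. Quantify the decrease of the cost at a nonsingular iterate.
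2. Verify the stopping test and the line search at a singular iterate.
3. Establish the midpoint inequality and deduce convergence.

All proofs are collected in Supplementary A.

### 3.1 Descent at Nonsingular Iterates

For $y\notin\mathcal S_p$, the positive weights in (2) define an inner product and a norm:

$$
\langle u,h\rangle_y:=\sum_{i,t}w_{it}(y)\,u^{(t)}h^{(t)},\qquad \|h\|_y^2:=\langle h,h\rangle_y.
$$

Definitions (1) and (2) give the two identities

$$
\nabla C(y)^\top h=\sum_{i,t}w_{it}(y)\,(y^{(t)}-x_i^{(t)})\,h^{(t)}=\langle y-T(y),h\rangle_y, \tag{3}
$$

$$
\sum_{i,t}w_{it}(y)\,(y^{(t)}-x_i^{(t)})^2=q\,C(y). \tag{4}
$$

**Theorem 1 (Sufficient Decrease).** *Let $y\notin\mathcal S_p$. Then*

$$
C(T(y))\le C(y)-\tfrac12\|y-T(y)\|_y^2. \tag{5}
$$

*Moreover, $y$ minimizes $C$ if and only if $T(y)=y$.*

See Supplementary A.1 for the proof.

### 3.2 Minimum Test and Descent at Singular Iterates

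**Definition 2 (De-singularity Subgradient, Lai et al. 2025).** For $y\in\mathcal S_p$, let $V_t:=\{i:y^{(t)}=x_i^{(t)}\}$. Define the de-singularity subgradient $g$ and the vector $a$ by

$$
g^{(t)}:=\sum_{i\notin V_t}w_{it}(y)\,(y^{(t)}-x_i^{(t)}),\qquad a^{(t)}:=\sum_{i\in V_t}\xi_i.
$$

For $p>1$, put $r:=p/(p-1)$. The stopping test and the search direction $v$ at $y$ are as follows.

| Case | Stopping test | Direction $v^{(t)}$ |
|---|---|---|
| (a) $p>1$, and either $q>1$ or $y$ is not a data point | $g=0$ | $g^{(t)}$ |
| (b) $p>1$, $q=1$, $y=x_l$ | $\lVert g\rVert_r\le\xi_l$ | $\operatorname{sgn}(g^{(t)})\lvert g^{(t)}\rvert^{r/p}$ |
| (c) $p=q=1$ | $\lvert g^{(t)}\rvert\le a^{(t)}$ for all $t$ | $g^{(t)}$ if $\lvert g^{(t)}\rvert>a^{(t)}$, otherwise $0$ |

These are the choices of Lai et al., except that they take $v=g$ in case (c). Theorem 6 covers both versions.

**Theorem 3 (Test and Descent at Singular Points).** *A point $y\in\mathcal S_p$ minimizes $C$ if and only if it passes the stopping test. If it fails the test, the direction in the table satisfies $C(y-\lambda v)<C(y)$ for all sufficiently small $\lambda>0$.*

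See Supplementary A.2 for the proof.

The algorithm $q$P$p$NWAWS stops at a nonsingular fixed point of $T$, or at a singular point that passes the test. Otherwise it sets

$$
y_{(k+1)}:=\begin{cases}T(y_{(k)}),&y_{(k)}\notin\mathcal S_p,\\ y_{(k)}-\lambda v,&y_{(k)}\in\mathcal S_p.\end{cases} \tag{6}
$$

Here $\rho\in(0,1)$ is fixed, and $\lambda$ is the first of the numbers $\rho^j\|v\|_p$, $j=0,1,\dots$, that strictly lowers the cost. By Theorem 3, this search always ends for the directions in the table. With the original direction in case (c) it may fail to end, and then no further iterate is generated.

### 3.3 Midpoint Inequality and Convergence Theorem

Convergence follows from two opposite estimates for the cost at a midpoint. The upper estimate is classical.

**Lemma 4 (Strict Convexity).** *If $p>1$ and $z\ne z'$, then $C\big(\frac{z+z'}2\big)<\frac12\big(C(z)+C(z')\big)$. In particular, the minimum point $x_*$ is unique.*

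Supplementary A.3 recalls the argument. The lower estimate is the key step.

**Lemma 5 (Midpoint Inequality).** *Every $z\in\mathbb R^d$ has a neighborhood in which all nonsingular points $y$ satisfy*

$$
C\Big(\frac{T(y)+z}{2}\Big)\ \ge\ C(T(y))-\sqrt{C(y)\,\big(C(y)-C(T(y))\big)}. \tag{7}
$$

See Supplementary A.4 for the proof. Along the iteration the square root tends to zero. If the sequence kept leaving a small ball around a cluster point $z$, then (7) would produce a second point of the same cost whose midpoint with $z$ is no cheaper. Lemma 4 forbids this.

**Theorem 6 (Convergence Theorem).** *Let $1\le q\le p<2$, and let $\{y_{(k)}\}$ be generated by (6) from any starting point, with either direction in case (c). The algorithm stops at $y_{(k)}$ exactly when $y_{(k)}$ is a minimum point of (1). If the sequence is infinite, the following hold.*

1. *The costs $C(y_{(k)})$ converge.*
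2. *If $p>1$ and $y_{(k)}\in\mathcal S_p$ for only finitely many $k$, then $\{y_{(k)}\}$ converges.*
3. *If $p>1$ and $\{y_{(k)}\}$ has a cluster point $z\notin\mathcal S_p$, then $z=x_*$ and $y_{(k)}\to x_*$.*

See Supplementary A.5 for the proof. Assertions 1–3 use nothing about the singular step except that it does not increase the cost, so they hold for any singular step with this property.

## 4 Examples

This section documents the three corrections mentioned in Section 2.3. It is not used in any proof. Take

$$
x_1=(1,0),\qquad x_2=(0,1),\qquad x_3=(0,0),\qquad (\xi_1,\xi_2,\xi_3)=(4,2,1).
$$

### 4.1 Extension to the Singular Set

Lemma 8 of Lai et al. (2025) asserts that $T(y)\to z$ as $y\to z$, for every $z\in\mathcal S_p$. Here $z=(0,2)$ is singular, but all values of $T$ lie in $[0,1]^2$ by (2). The assertion therefore fails.

### 4.2 Counting Cluster Points

The proof of their Lemma 10 argues that a level set $\{y:C(y)=c\}$ is finite. For $c>\min C$, every ray from $x_*$ meets this set, by continuity and coercivity. The set is therefore infinite.

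### 4.3 The Direction for $p=1$

Let $p=q=1$ and $y=(0,0)$. Then $C(y)=6$, $g=(-4,-2)$ and $a=(3,5)$, so the stopping test fails. For $0\le\lambda\le\frac14$ we have $C(y-\lambda g)=6+2\lambda$. By convexity, no positive step along $-g$ lowers the cost, contrary to their Theorem 7. The direction $v=(-4,0)$ from our table gives $C(y-\lambda v)=6-4\lambda$ on the same interval.

## 5 Conclusions and Future Works

The convergence theorem for $q$P$p$NWAWS follows from sufficient decrease, the Cauchy–Schwarz inequality and strict convexity. Identity (4) absorbs the unbounded weights, so singular and nonsingular cluster points can be treated together.

The theorem does not address convergence of iterates that hit $\mathcal S_p$ infinitely often and have only singular cluster points. For $p>1$, a singular step satisfying an estimate like (7) would extend our argument to that case.

## References

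Beck, A.; and Sabach, S. 2015. Weiszfeld's method: old and new results. *Journal of Optimization Theory and Applications*, 164: 1–40.

Brimberg, J.; and Love, R. F. 1993. Global convergence of a generalized iterative procedure for the minisum location problem with $l_p$ distances. *Operations Research*, 41(6): 1153–1163.

Chi, E. C.; and Lange, K. 2014. A look at the generalized Heron problem through the lens of majorization-minimization. *American Mathematical Monthly*, 121(2): 95–108. Section numbering follows arXiv:1203.0578.

Dikin, I. I. 1967. Iterative solution of problems of linear and quadratic programming. *Soviet Mathematics Doklady*, 8: 674–675.

Kuhn, H. W. 1973. A note on Fermat's problem. *Mathematical Programming*, 4: 98–107.

Lai, Z.-R.; Wu, X.; Fang, L.; and Chen, Z. 2024. A de-singularity subgradient approach for the extended Weber location problem. In *IJCAI*. arXiv:2405.06965.

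Lai, Z.-R.; Wu, X.; Fang, L.; Chen, Z.; and Li, C. 2025. De-singularity subgradient for the $q$-th-powered $\ell_p$-norm Weber location problem. In *AAAI*. arXiv:2412.15546.

Meyer, R. R. 1976. Sufficient conditions for the convergence of monotonic mathematical programming algorithms. *Journal of Computer and System Sciences*, 12: 108–121.

Moré, J. J.; and Sorensen, D. C. 1983. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4(3): 553–572.

Morris, J. G. 1981. Convergence of the Weiszfeld algorithm for Weber problems using a generalized "distance" function. *Operations Research*, 29(1): 37–48.

Ostrowski, A. M. 1966. *Solution of Equations and Systems of Equations*. Academic Press, 2nd edition.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

For $0<\theta\le1$, $\alpha>0$ and $\beta\ge0$, concavity gives $\beta^\theta-\alpha^\theta\le\theta\alpha^{\theta-1}(\beta-\alpha)$. Put $h:=T(y)-y$ and $u_i:=y-x_i$. No coordinate of $u_i$ vanishes, so we may apply this inequality first with $\theta=q/p$ and then with $\theta=p/2$:

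$$
\begin{aligned}
\xi_i\big(\|u_i+h\|_p^q-\|u_i\|_p^q\big)
&\le\frac qp\,\xi_i\|u_i\|_p^{q-p}\sum_t\Big(|u_i^{(t)}+h^{(t)}|^p-|u_i^{(t)}|^p\Big)\\
&\le\frac12\sum_t w_{it}(y)\Big((u_i^{(t)}+h^{(t)})^2-(u_i^{(t)})^2\Big).
\end{aligned}
$$

Summing over $i$ and using (3), we obtain

$$
C(T(y))-C(y)\le\nabla C(y)^\top h+\tfrac12\|h\|_y^2=-\tfrac12\|h\|_y^2.
$$

Also by (3), $T(y)=y$ if and only if $\nabla C(y)=0$. Since $C$ is convex, this holds if and only if $y$ is a minimum point. ∎

### A.2 Proof of Theorem 3

Let $N(h)$ be $0$, $\ \xi_l\|h\|_p$ and $\sum_t a^{(t)}|h^{(t)}|$ in cases (a), (b) and (c), respectively. We claim that for every $h$,

$$
C(y+\lambda h)=C(y)+\lambda\big(g^\top h+N(h)\big)+o(\lambda)\qquad(\lambda\downarrow0). \tag{8}
$$

If $p>1$, the function $s\mapsto|s|^p$ is differentiable, with derivative $0$ at $0$. Hence the summands of $C$ with $x_i\ne y$ are differentiable at $y$, and their gradients add up to $g$. A summand with $x_l=y$ contributes $\xi_l\lambda^q\|h\|_p^q$. If $p=1$, then $C$ is the sum of the terms $\xi_i|y^{(t)}-x_i^{(t)}|$. For small $\lambda$, those that are nonzero at $y$ contribute $\lambda g^\top h$, and the others contribute $\lambda N(h)$. This proves (8).

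If the test holds, then $g^\top h+N(h)\ge0$ for all $h$, using Hölder's inequality in case (b). By convexity, $y$ is a minimum point.

If the test fails, then $g^\top v-N(v)$ equals, in the three cases,

$$
\|g\|_2^2,\qquad \|g\|_r^{r-1}\big(\|g\|_r-\xi_l\big),\qquad \sum_t|g^{(t)}|\max\{|g^{(t)}|-a^{(t)},0\},
$$

where the second expression uses $r/p=r-1$. In each case the value is positive, so (8) with $h=-v$ gives strict descent for all small $\lambda>0$. ∎

### A.3 Proof of Lemma 4

Since the data are non-collinear, some $x_i$ lies off the line through $z$ and $z'$. Then $z-x_i$ and $z'-x_i$ are linearly independent, so Minkowski's inequality with $p>1$ is strict for them. The function $s\mapsto s^q$ is strictly increasing and convex on $[0,\infty)$. Hence the $i$-th summand of $C$ satisfies the claimed strict inequality, and the other summands satisfy its non-strict form by convexity. ∎

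### A.4 Proof of Lemma 5

All $y$ sufficiently close to $z$ satisfy

$$
|y^{(t)}-z^{(t)}|\le|y^{(t)}-x_i^{(t)}|\qquad\text{for all }i,t.
$$

Indeed, the two sides coincide if $x_i^{(t)}=z^{(t)}$, and otherwise the inequality is strict at $y=z$. For such $y\notin\mathcal S_p$, identity (4) gives

$$
\|y-z\|_y^2\le q\,C(y)\le2\,C(y).
$$

Put $s:=\|y-T(y)\|_y$. We use the tangent inequality for $C$ at $y$ together with (3), and then (5) and Cauchy–Schwarz:

$$
\begin{aligned}
C\Big(\frac{T(y)+z}2\Big)
&\ge C(y)-\tfrac12s^2-\tfrac12\langle y-T(y),\,y-z\rangle_y\\
&\ge C(T(y))-\tfrac12\,s\,\sqrt{2\,C(y)}.
\end{aligned}
$$

By (5) again, $s^2\le2\big(C(y)-C(T(y))\big)$, and (7) follows. ∎

### A.5 Proof of Theorem 6

The stopping assertion is contained in Theorems 1 and 3. Suppose the sequence is infinite. By (5) and the acceptance rule of the line search, the costs are non-increasing, so they converge to some $c\ge0$. This proves assertion 1. The iterates are bounded because $\xi_1\|y_{(k)}-x_1\|_p^q\le C(y_{(0)})$, and every cluster point has cost $c$.

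Now let $p>1$. For assertion 2, let $z$ be any cluster point. For assertion 3, let $z$ be the given nonsingular one. In both cases, for every sufficiently small open ball $B$ centered at $z$, only finitely many $k$ have $y_{(k)}\in B\cap\mathcal S_p$, and (7) holds on $B\setminus\mathcal S_p$.

Suppose that $y_{(k)}\not\to z$. Choose such a ball $B$ with $y_{(k)}\notin B$ for infinitely many $k$. The sequence also visits $B$ infinitely often, so there are infinitely many $k$ with

$$
y_{(k)}\in B\setminus\mathcal S_p,\qquad y_{(k+1)}=T(y_{(k)})\notin B.
$$

Along a subsequence of these indices, $y_{(k+1)}$ converges to some $z'\notin B$. Taking $y=y_{(k)}$ in (7) and passing to the limit gives

$$
C\Big(\frac{z'+z}2\Big)\ge c=\frac{C(z')+C(z)}2.
$$

Since $z'\ne z$, this contradicts Lemma 4. Hence $y_{(k)}\to z$ in both cases.

Finally, if $z\notin\mathcal S_p$, then $y_{(k+1)}=T(y_{(k)})$ for all large $k$, and $T$ is continuous at $z$. Thus $T(z)=z$, and $z=x_*$ by Theorem 1 and Lemma 4. ∎
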